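# The best inner polynomial for outer-inner Lanczos approximation of Stieltjes matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer-inner Krylov methods for $f(A)b$ store fewer basis vectors by spending several matrix-vector products on each of them. We determine the least price of this exchange when $f$ is a Stieltjes function, $A$ is Hermitian positive definite with condition number $\kappa$, and approximations are taken from $\mathcal K_m(p(A),b)$ for a fixed real polynomial $p$. Costs are measured by worst-case asymptotic convergence rates in exact arithmetic. Suppose the error is to decay like $e^{-hm}$, where $\kappa\to\infty$, $h\sqrt\kappa\to\infty$ and $h\log^2\kappa/(2\pi^2)\to\tau$. Then the best $p$ needs more products than the Lanczos method by a factor tending to
$$\inf_{0<s<1}\frac{2e^{\tau/s}}{\cos(\pi s/2)}.$$
Thus slightly more than $\log^2\kappa$ vectors per digit suffice at twice the cost of Lanczos, and within this class neither the factor two nor the exponent of the logarithm can be improved. We also find the supremum of the attainable rates $h$ and the cost exponent for reaching any fixed fraction of it.

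## 1. Introduction

Let $A\in\mathbb C^{N\times N}$ be Hermitian positive definite with spectrum in $[\lambda_{\min},\lambda_{\max}]$, and put $\kappa=\lambda_{\max}/\lambda_{\min}>1$. We consider the approximation of $f(A)b$ for a Stieltjes function
$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad \mu\ge0,\quad 0<\int_0^\infty\frac{d\mu(t)}{1+t}<\infty,$$
such as $z^{-\alpha}$ with $0<\alpha\le1$, when $A$ is accessible only through matrix-vector products. After $m$ steps, the worst-case error of the Lanczos method decays like $e^{-h_0m}$, where
$$h_0=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\sim\frac2{\sqrt\kappa}.$$
Forming the approximation requires all $m$ basis vectors. Established ways around this, surveyed in [4], include

- two-pass Lanczos [7], which generates the basis a second time;
- multi-shift CG [9] and Lanczos with compression [8], which rely on a rational approximation of $f$;
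- restarting [11], which usually delays convergence.

Güttel and Schweitzer [13] examined a further option: a rational Krylov method, such as shift-and-invert Lanczos [10], with a polynomial iteration for the linear systems. They treat the inner iteration as a perturbed resolvent, so its tolerance is tied to the target accuracy $\varepsilon$. For shift-and-invert, their cost model gives about $\frac12\kappa^{1/4}\log(1/\varepsilon)$ stored vectors and of the order of $\sqrt\kappa\log^2(1/\varepsilon)$ products. They find such methods uncompetitive.

An inner iteration with fixed coefficients, however, applies some polynomial $p$ *exactly*. If $p$ is monotone on the spectral interval, then $f(A)=(f\circ p^{-1})(p(A))$. There is then no perturbation to control, and $p$ need not resemble a resolvent. This leads to our question.

**If the inner polynomial may be chosen freely, how many matrix-vector products does a prescribed reduction of the outer basis cost?**

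Let $d(\kappa,h)$ be the least degree of a real polynomial $p$ for which the spaces $\mathcal K_m(p(A),b)$ approximate all Stieltjes functions with worst-case asymptotic convergence factor at most $e^{-h}$. As $\varepsilon\to0$, this corresponds to $h^{-1}\log(1/\varepsilon)$ stored vectors, each costing $d(\kappa,h)$ products. The *overhead* relative to Lanczos is therefore
$$\omega(\kappa,h)=d(\kappa,h)\,\frac{h_0}{h}.$$
We prove the following as $\kappa\to\infty$.

- If $h/h_0\to\infty$ and $h\log^2\kappa/(2\pi^2)\to\tau\in[0,\infty]$, then (Theorem 4.3)
$$\omega(\kappa,h)\to\Omega(\tau):=\inf_{0<s<1}\frac{2e^{\tau/s}}{\cos(\pi s/2)}.\tag{1.1}$$
Here $\Omega(0)=2$ and $\Omega(\infty)=\infty$.
- The supremum of the attainable rates is asymptotic to $\pi^2/\log\kappa$. Reaching a fixed fraction $\rho\in(0,1)$ of it costs an overhead of $\kappa^{\rho/(2-2\rho)+o(1)}$ (Theorem 3.2).

The closest earlier work concerns polynomial preconditioning. It is available for $z^{\pm1/2}$ through the multiplicativity of powers [12], and for families of shifted systems [2]; see [18] for an integral-based framework for $f(A)b$. The methods of [2, 12] apply an additional polynomial in $A$, depending on the shift or the function, before or after the outer iteration. They are therefore outside our class, as are inner iterations whose polynomial changes from step to step.

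Conformal changes of variable are a known device for accelerating polynomial approximation [14]. Here the change of variable must itself be a polynomial of low degree. The constant $\Omega(0)=2$ originates in Bernstein's version of the Markov inequality for monotone polynomials [5]. To our knowledge, $d(\kappa,h)$ has not been studied before.

Section 2 turns the question into a problem about univalent functions and gives an error bound for finite $m$. Section 3 treats rates of order $1/\log\kappa$, and Section 4 proves (1.1), using a construction given in Appendix A. Section 5 compares the outcome with other methods.

## 2. Outer-inner Lanczos with a fixed inner polynomial

We assume exact arithmetic and that $\lambda_{\min},\lambda_{\max}$ are known. We move the spectral interval to $J=[0,1]$ by writing
$$z(u)=(\lambda_{\max}-\lambda_{\min})(u+u_0),\qquad u_0=\frac1{\kappa-1}=\sinh^2\frac{h_0}2,$$
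and define $\hat A$ by $z(\hat A)=A$. The singularities of $f\circ z$ lie on $(-\infty,-u_0]$. An *inner polynomial* is a real polynomial $p$ with $p(J)=J$. This normalization does not affect the Krylov spaces of $B=p(\hat A)$.

For a continuum $K$, let $G_K$ be the Green function of its outer domain with pole at infinity, extended by zero. We have $G_J(\sin^2(\varphi/2))=|\operatorname{Im}\varphi|$ and
$$G_J(u)\le G_J(-|u|)=2\operatorname{arsinh}\sqrt{|u|}\le2\sqrt{|u|}.\tag{2.1}$$
The set $\mathcal E_h=\{G_J<h\}$ is the open ellipse with foci $0,1$ and vertices $-\sinh^2(h/2)$ and $\cosh^2(h/2)$.

### 2.1. The outer rate

Put
$$E_m(f,p)=\min_{\deg Q<m}\ \max_{u\in J}|f(z(u))-Q(p(u))|.$$
This is the largest distance of $f(A)b$ from $\mathcal K_m(B,b)$ over all $A$ as above, of any size, and all unit vectors $b$. Indeed, the error of a best uniform approximation is orthogonal to the approximating space with respect to a probability measure on finitely many of its extreme points. This measure defines an extremal pair $(A,b)$.

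The *rate* of $p$ is
$$h(p)=\inf_{f\text{ Stieltjes}}\ \liminf_{m\to\infty}\Bigl(-\frac1m\log E_m(f,p)\Bigr).$$
Thus $d(\kappa,h)$ is the least degree of an inner polynomial with $h(p)\ge h$, or $\infty$ if there is none.

**Lemma 2.1.** *Let $h>0$ and $0<\alpha\le1$. For an inner polynomial $p$ the following are equivalent.*

(a) $h(p)\ge h$.

(b) $\limsup_m E_m(z^{-\alpha},p)^{1/m}\le e^{-h}$.

(c) *$p$ is strictly monotone on $J$, and its inverse $\psi:J\to J$ extends to an analytic map $\psi:\mathcal E_h\to\mathbb C\setminus(-\infty,-u_0]$.*

*Proof.* We use Bernstein's theorem: the errors of best polynomial approximation to a continuous function on $J$ have asymptotic convergence factor at most $e^{-h}$ if and only if the function extends analytically to $\mathcal E_h$. Applied to $f\circ z\circ\psi$, it shows that (c) implies (a). Clearly (a) implies (b).

Assume (b). Since $z^{-\alpha}$ is injective and $E_m\to0$, the polynomial $p$ is injective on $J$. By Bernstein's theorem, $g=(z\circ\psi)^{-\alpha}$ extends to $\mathcal E_h$. Let $h'\in(0,h]$ be maximal such that $g$ has no zero in $\mathcal E_{h'}$. The formula $z\circ\psi=g^{-1/\alpha}$ continues $\psi$ to $\mathcal E_{h'}$, and the identity $p(\psi(y))=y$ persists. Hence $\psi$ is bounded there, so $|g|$ is bounded away from zero. This forces $h'=h$, and $\psi$ omits the value $-u_0$.

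The identity $p(\psi(y))=y$ also shows that $\psi$ is injective. Being real on the real axis, it is therefore nonreal elsewhere. On the interval $\mathcal E_h\cap\mathbb R$ it stays to the right of $-u_0$ by continuity. ∎

In particular, all lower bounds below already hold for any single function $z^{-\alpha}$.

Replacing $p$ by $1-p$ if necessary, we take $p$ increasing on $J$, and call it *$h$-admissible* if (c) holds. The limit $u_1$ of $\psi$ at the left vertex of $\mathcal E_h$ then satisfies
$$-u_0\le u_1<0,\qquad p(u_1)=-\sinh^2(h/2),\qquad \psi(\mathcal E_h)\cap(-\infty,u_1]=\emptyset.\tag{2.2}$$
Conversely, if $\psi$ extends analytically to $\mathcal E_h$ and
$$p(-u_0)\le-\sinh^2(h/2),\tag{2.3}$$
then $\psi$ omits $-u_0$, and $p$ is $h$-admissible by the last paragraph of the proof.

**Example 2.2.** For $p(u)=u(2c-u)/(2c-1)$ with $c>1$, the inverse has a branch point at $p(c)$. Lemma 2.1 gives
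$$\sinh^2\frac{h(p)}2=\frac{\min\{(c-1)^2,\ u_0(2c+u_0)\}}{2c-1}.$$
For $\kappa=2001$, the value used in the experiments of [13], the choice $c\approx1.0321$ yields $h(p)\approx1.39\,h_0$. This saves 28% of the vectors at the price of 44% more products.

### 2.2. An error bound

The rate is realized by an ordinary Lanczos process. Run $m$ steps with $B$ and $b$, obtaining an orthonormal basis $V_m$ and a tridiagonal matrix $T_m$, and set
$$g_m=\|b\|\,V_m\,g(T_m)e_1,\qquad g=f\circ z\circ\psi.\tag{2.4}$$
By the Clenshaw recurrence, one application of $B$ takes $\deg p$ products with $A$, a constant number of work vectors, and no inner products. Evaluating $g(T_m)$ only requires inverting $p$ at the Ritz values, which lie in $J$. The basis does not depend on $f$.

**Theorem 2.3.** *If $p$ is $h$-admissible, $f$ is a Stieltjes function and $m>1/h$, then*
$$\|f(A)b-g_m\|\le 23\,f(\lambda_{\min})\,\|b\|\,(hm)^2e^{-hm}.$$

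*Proof.* The function $f$ maps $\mathbb C\setminus(-\infty,0]$ into itself. Hence $\Gamma(\varphi)=g(\sin^2(\varphi/2))^{1/2}$ has positive real part in the strip $|\operatorname{Im}\varphi|<h$. On the real axis, $0<\Gamma\le f(\lambda_{\min})^{1/2}$. For real $x$, the map $\varphi\mapsto\tanh(\pi(\varphi-x)/4h)$ takes the strip onto the unit disk, so the Schwarz lemma gives
$$|\Gamma(x+iy)|\le\Gamma(x)\cot\frac{\pi(h-|y|)}{4h}\le\Gamma(x)\,\frac{4h}{\pi(h-|y|)}.$$
Thus $|g|\le f(\lambda_{\min})(4hm/\pi)^2$ in $\mathcal E_{h-1/m}$.

By Akhiezer's theorem [1], a function that is real on $J$, and analytic and bounded by $C$ in $\mathcal E_t$, can be approximated on $J$ within $(8/\pi)Ce^{-tm}$ by a polynomial of degree less than $m$. Since (2.4) is exact for such polynomials, its error is at most $2\|b\|E_m(f,p)$. The resulting constant is $256e/\pi^3<23$. ∎

Consequently, $(1+o(1))h^{-1}\log(1/\varepsilon)$ outer steps give an error below $\varepsilon f(\lambda_{\min})\|b\|$ as $\varepsilon\to0$, uniformly in $\kappa$, $p$ and $f$.

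## 3. The fastest outer iterations

We recall some facts on ring domains [16]. A ring conformally equivalent to $1<|w|<R$ has modulus $\log R$. By Grötzsch's inequality, the modulus of a ring is at least the sum of the moduli of disjoint subrings that separate its boundary components.

Let $M(t)$ be the modulus of $\{|w|>1\}\setminus[e^t,\infty)$. The function $M$ is an increasing bijection of $(0,\infty)$, and
$$\frac{\pi^2}{2M(t)}=\log\frac8t+o(1)\qquad(t\to0).\tag{3.1}$$

Let $K$ be a continuum that is symmetric about the real axis and disjoint from $(-\infty,x]$. Its exterior conformal map takes this ray to a radial ray. Hence the ring between $K$ and $(-\infty,x]$ has modulus $M(G_K(x))$. In particular, $\mathbb C\setminus(J\cup(-\infty,-u_0])$ has modulus
$$h_*:=M(h_0)=\frac{\pi^2}{\log(16\kappa)+o(1)}.$$

**Lemma 3.1.** *If $p$ is $h$-admissible of degree $d$ and $0<h'<h$, then*
$$h'+M\Bigl(\frac{h-h'}d\Bigr)\le h_*.\tag{3.2}$$

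*Proof.* Let $K=\psi(\overline{\mathcal E_{h'}})$. The subharmonic function $G_J\circ p-h'$ is nonpositive on $K$ and equals $d\log|u|+O(1)$ at infinity. It is therefore at most $dG_K$. By (2.2), $G_K(u_1)\ge(h-h')/d$.

The ring between $J$ and $(-\infty,u_1]$ has modulus $M(G_J(u_1))\le h_*$. It contains two disjoint separating rings. One is $\psi(\mathcal E_{h'}\setminus J)$, of modulus $h'$. The other lies between $K$ and $(-\infty,u_1]$ and has modulus $M(G_K(u_1))$. Grötzsch's inequality gives (3.2). ∎

**Theorem 3.2.** *An $h$-admissible polynomial exists if and only if $h<h_*$. If $\kappa\to\infty$ and $h/h_*\to\rho\in(0,1)$, then*
$$d(\kappa,h)=\kappa^{1/(2-2\rho)+o(1)},\qquad\omega(\kappa,h)=\kappa^{\rho/(2-2\rho)+o(1)}.$$

*Proof.* Since $M(t)/t\to\infty$ as $t\to0$, taking $h'$ close to $h$ in (3.2) shows that $h<h_*$ is necessary. Taking $h'=\rho'h_*$ with fixed $0<\rho'<\rho$ and using (3.1), we obtain
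$$\log\frac{8d}{h-h'}\ge\frac{\log(8/h_0)}{1-\rho'}+o(1).$$
As $h-h'$ has order $1/\log\kappa$, the lower bound follows on letting $\rho'\uparrow\rho$.

For the converse, note that $\mathbb C\setminus(J\cup(-\infty,-u_0])$ and $\mathcal E_{h_*}\setminus J$ are symmetric rings of equal modulus. Mapping their upper halves onto each other and reflecting gives a conformal map
$$P:\mathbb C\setminus(-\infty,-u_0]\to\mathcal E_{h_*}$$
that takes $J$ increasingly onto $J$.

Choose $h<h''<h_*$ and put $K=P^{-1}(\overline{\mathcal E_{h''}})$ and $t=G_K(-u_0)$. Then $M(t)=h_*-h''$. The function $P$ is analytic and bounded by $\cosh^2(h_*/2)$ in $\{G_K<t\}$. Its Faber coefficients with respect to $K$ are therefore at most $\cosh^2(h_*/2)e^{-kt}$ in modulus.

The Faber polynomials of any continuum satisfy $\max_K|F_k|\le Ck$ for $k\ge1$, with $C$ absolute [15]. Truncate the Faber series at degree $d$. The result is real by symmetry, and we rescale it affinely so that it fixes $0$ and $1$. This gives a polynomial $p$ with
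$$\max_K|p-P|=O\Bigl(\sum_{k>d}ke^{-kt}\Bigr)\tag{3.3}$$
once the sum is small, uniformly for bounded $h_*$.

The distance from $\mathcal E_h$ to $\partial\mathcal E_{h''}$ is $\Delta=(\cosh h''-\cosh h)/2$. If the error (3.3) is below $\Delta$, Rouché's theorem shows that $p$ takes each value of $\mathcal E_h$ exactly once in the interior of $K$. The resulting inverse is analytic, is real on the real axis, and fixes $0$ and $1$. Hence $p$ is $h$-admissible. This proves existence for every $h<h_*$.

Finally, let $h''=\rho''h_*$ with fixed $\rho<\rho''<1$. Then $t=\kappa^{-1/(2-2\rho'')+o(1)}$ by (3.1), and $\Delta$ has order $\log^{-2}\kappa$. Thus $d=O(t^{-1}\log\kappa)$ suffices. Let $\rho''\downarrow\rho$. ∎

**Remark 3.3.** The rate $h_*$ is the one known for rational Krylov approximation of Stieltjes functions with optimized poles [3, 17]. A single polynomial in $A$ can thus come arbitrarily close to it, though at rapidly growing cost.

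## 4. Inner polynomials of bounded overhead

### 4.1. A Markov inequality for monotone entire functions

We need the limiting form of Bernstein's inequality for monotone polynomials [5]. It is essentially the planar case of an extremal problem solved by Siegel [19]. We include the proof because its near-extremal functions are used in Appendix A.

**Lemma 4.1.** *Let $P$ be entire with $P(0)=0$, and real, nondecreasing and bounded on $[0,\infty)$. If $x\mapsto P(x^2)$ has exponential type at most $2\sigma$, then*
$$P'(0)\le\tfrac14\sigma^2P(\infty).$$

*Proof.* The function $P'(x^2)$ has type at most $2\sigma$. On $\mathbb R$ it is nonnegative, and it is bounded by Bernstein's inequality for functions of exponential type. By the Fejér–Akhiezer factorization theorem [6, §7.5], it equals $|Y(x)|^2$ on $\mathbb R$ for some entire $Y$ of type at most $\sigma$.

Define $S$ by $S(x^2)=(Y(x)+Y(-x))/2$. Then $|S|^2\le P'$ on $[0,\infty)$, with equality at $0$. The function $X(x_1,x_2)=S(x_1^2+x_2^2)$ lies in $L^2(\mathbb R^2)$ and has type at most $\sigma$ on $\mathbb C^2$. By the Paley–Wiener theorem, $\hat X$ is supported in the disk of radius $\sigma$. The Cauchy–Schwarz inequality and Plancherel's theorem give
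$$|S(0)|^2\le\frac{\pi\sigma^2}{(2\pi)^2}\|X\|_2^2=\frac{\sigma^2}4\int_0^\infty|S(v)|^2\,dv.\tag{4.1}$$
The last integral is at most $P(\infty)$. ∎

### 4.2. The lower bound

The parameter $s$ in (1.1) has the following meaning. Put $\nu=h/h_0$. An efficient $p$ rises to the height $\cos^2(\pi s/2)$ on the scale $u\asymp\nu^{-2}$, and the rest of its rise is spread over the remaining scales. By Lemma 4.1, a high initial rise is needed to make $p$ steep at the origin. But the less of the rise remains, the further $\psi(\mathcal E_h)$ reaches into the complex plane, and this slows the growth of $p$ near the origin.

**Lemma 4.2.** *Let $\kappa\to\infty$ along a sequence, with $\nu=h/h_0\to\infty$ and $h\log^2\kappa/(2\pi^2)\to\tau\in[0,\infty]$. If there are $h$-admissible polynomials $p$ whose degrees satisfy $d/\nu\to\omega<\infty$, then $\tau<\infty$ and $\omega\ge\Omega(\tau)$.*

*Proof.* Lemma 3.1 with $h'=h/2$, together with (3.1), gives
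$$\frac h2\le M(h_0)-M\Bigl(\frac{h_0\nu}{2d}\Bigr)\le O(\log^{-2}\kappa).$$
Hence $\tau<\infty$ and $h\to0$.

*Step 1: the scaling limit.* By the Bernstein–Walsh inequality and (2.1),
$$|p(v/\nu^2)|\le\exp\bigl(2(d/\nu)\sqrt{|v|}\bigr).$$
Along a subsequence, $p(v/\nu^2)$ therefore converges locally uniformly to an entire function $P$ with $|P(v)|\le e^{2\omega\sqrt{|v|}}$. On $[0,\infty)$ it is nondecreasing with values in $[0,1]$, and $P(0)=0$.

We have $\nu^2|u_1|\le\nu^2u_0\sim\sinh^2(h/2)\to0$. Thus (2.2) and the mean value theorem give $P'(0)\ge1$. Write $P(\infty)=\cos^2(\pi s/2)$ with $0\le s<1$, and fix $s'\in(s,1)$. We claim that
$$|P(-t)|\le e^{2\sigma\sqrt t}\quad\text{for all }t>0,\qquad\text{where }\sigma=\omega e^{-\tau/s'}.\tag{4.2}$$
For $\tau=0$ this is already known. Assume $\tau>0$ and fix $t$.

*Step 2: a larger set on which $p$ is bounded.* Put $\varphi_1=\pi(1-s')$ and $h'=h(1-h)$. Since $\sin^2(\varphi_1/2)<P(\infty)$, there is a constant $V$ such that $\psi(\sin^2(\varphi_1/2))\le V/\nu^2$ for large $\kappa$. Define
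$$\Sigma=\{\varphi:\operatorname{dist}(\varphi,[\varphi_1,2\pi-\varphi_1])\le h'\},\qquad\Psi(\varphi)=\psi(\sin^2(\varphi/2)),\qquad K=J\cup\Psi(\Sigma).$$
For large $\kappa$, the set $\Sigma$ lies in $0<\operatorname{Re}\varphi<2\pi$, so $\Psi$ identifies only the points $\varphi$ and $2\pi-\varphi$. The set $K$ is a symmetric continuum that does not meet $(-\infty,0)$, and $|p|\le\cosh^2(h/2)$ on $K$.

Write $D(\chi)=\iint|\nabla\chi|^2$. Let $C_K$ be the least value of $D$ among functions equal to $0$ on $K$ and to $1$ on the ray $(-\infty,-t/\nu^2]$. Define $C_J$ likewise. These condenser capacities equal $2\pi$ divided by the moduli of the corresponding rings. By (3.1),
$$C_K=\frac4\pi\log\frac8{G_K(-t/\nu^2)}+o(1),\tag{4.3}$$
and the same holds for $J$. In particular, $C_J\sim\frac4\pi\log\nu\sim\frac2\pi\log\kappa$, so that $hC_J^2\to8\tau$.

*Step 3: comparison of the capacities.* We show that
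$$\liminf\,(C_K-C_J)\ge\frac{4\tau}{\pi s'}.\tag{4.4}$$
Since $C_K\ge C_J$, we may assume that the difference is bounded.

Define $\chi_1(\Psi(\varphi))=\operatorname{dist}(\varphi,[\varphi_1,2\pi-\varphi_1])/h'$ for $\varphi\in\Sigma$, and $\chi_1=1$ outside $\Psi(\Sigma)$. This function is continuous and vanishes on $[V/\nu^2,1]$. By conformal invariance,
$$D(\chi_1)=\frac{\operatorname{area}(\Sigma)}{2h'^2}=\frac{2\pi s'}{h'}+\frac\pi2.$$
Next, let $\chi_2(u)=\min\{1,\operatorname{dist}(\nu^2u,[0,V])/t\}$. Its Dirichlet integral does not depend on $\nu$. The function $\chi=\min(\chi_1,\chi_2)$ vanishes on $J$, equals $1$ on the ray, coincides with $\chi_2$ outside $K$, and has $D(\chi)\le2\pi s'/h'+O(1)$.

Let $w$ be the minimizer for $C_K$, and put $\delta=h'C_J/(2\pi s')=O(1/\log\kappa)$. We use $(1-\delta)w+\delta\chi$ as a test function for $C_J$. Since $\nabla w=0$ almost everywhere on $K$, the mixed term involves only $\chi_2$. Therefore
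$$C_J\le(1-\delta)^2C_K+O\bigl(\delta\sqrt{C_K}\bigr)+\delta^2\Bigl(\frac{2\pi s'}{h'}+O(1)\Bigr)=C_K-\delta C_J+o(1).$$
As $\delta C_J\to4\tau/(\pi s')$, this proves (4.4).

*Step 4: conclusion.* By (2.1), (4.3) and (4.4),
$$G_K(-t/\nu^2)\le\bigl(e^{-\tau/s'}+o(1)\bigr)\frac{2\sqrt t}{\nu}.$$
The Bernstein–Walsh inequality $|p|\le\cosh^2(h/2)e^{dG_K}$ now yields (4.2).

The function $P(x^2)$ has finite exponential type and is bounded on the real axis. By (4.2), it is at most $e^{2\sigma|x|}$ in modulus on the imaginary axis. By the Phragmén–Lindelöf principle, its type is at most $2\sigma$. Lemma 4.1 gives $1\le\frac14\sigma^2\cos^2(\pi s/2)$, and hence
$$\omega\ge\frac{2e^{\tau/s'}}{\cos(\pi s/2)}\ge\Omega(\tau)\frac{\cos(\pi s'/2)}{\cos(\pi s/2)}.$$
Let $s'\downarrow s$. ∎

### 4.3. The exact overhead

**Theorem 4.3.** *Let $\kappa\to\infty$, $h/h_0\to\infty$ and $h\log^2\kappa/(2\pi^2)\to\tau\in[0,\infty]$. Then*
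$$\omega(\kappa,h)\to\Omega(\tau)=\inf_{0<s<1}\frac{2e^{\tau/s}}{\cos(\pi s/2)}.$$

*Proof.* Lemma 4.2, applied to subsequences, gives $\liminf\omega(\kappa,h)\ge\Omega(\tau)$. This also settles the case $\tau=\infty$.

Let $\tau<\infty$, so that $h\to0$. Fix $\tau'>\tau$, $s\in(0,1)$ and $\gamma>1$. Take the polynomial $p$ of Theorem A.2 with these parameters and $\nu=h/h_0$. For large $\kappa$ we have $\nu^2\le\kappa$, so its inverse extends to $\mathcal E_H$ with
$$H\ge\frac{2\pi^2\tau'}{\log^2\kappa}>h.$$
Moreover, since $\nu^2u_0\sim\sinh^2(h/2)\to0$,
$$p(-u_0)\le-\sqrt\gamma\,\nu^2u_0\le-\sinh^2(h/2)$$
for large $\kappa$. By (2.3), $p$ is $h$-admissible. Hence
$$\limsup\omega(\kappa,h)\le\frac{2\gamma^{3/2}e^{\gamma^2\tau'/s}}{\cos(\pi s/2)}.$$
Let $\gamma\downarrow1$ and $\tau'\downarrow\tau$, and take the infimum over $s$. ∎

Combining the case $\tau=0$ with Theorem 2.3 gives the following.

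**Corollary 4.4.** *Let $a(\kappa)\to\infty$ with $a(\kappa)\log^2\kappa=o(\sqrt\kappa)$. There are inner polynomials, independent of $f$ and $\varepsilon$, for which (2.4) has error at most $\varepsilon f(\lambda_{\min})\|b\|$ for every Stieltjes function $f$, using*
$$(1+o(1))\,a(\kappa)\log^2\kappa\,\log\frac1\varepsilon\ \text{ vectors}\qquad\text{and}\qquad(1+o(1))\sqrt\kappa\,\log\frac1\varepsilon\ \text{ products}.$$
*Here $\kappa\to\infty$ and $\varepsilon\to0$ in any manner.*

## 5. Theoretical comparison with other methods

The table lists leading terms for large $\kappa$ as $\ell=\log(1/\varepsilon)\to\infty$.

| Method | Stored vectors | Matrix-vector products |
|---|---|---|
| Lanczos | $\frac12\sqrt\kappa\,\ell$ | $\frac12\sqrt\kappa\,\ell$ |
| Two-pass Lanczos | $O(1)$ | $\sqrt\kappa\,\ell$ |
| Multi-shift CG, Lanczos with compression | $O(\ell\log\kappa)$ | $\frac12\sqrt\kappa\,\ell$ |
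| Shift-and-invert with inner CG (model of [13]) | $\frac12\kappa^{1/4}\ell$ | order $\sqrt\kappa\,\ell^2$ |
| Best inner polynomial, Corollary 4.4 | $a(\kappa)\,\ell\log^2\kappa$ | $\sqrt\kappa\,\ell$ |
| Best inner polynomial, $0<\tau<\infty$ | $\ell\log^2\kappa/(2\pi^2\tau)$ | $\frac12\Omega(\tau)\sqrt\kappa\,\ell$ |
| Best inner polynomial, $0<\rho<1$ | $\ell\log\kappa/(\pi^2\rho)$ | $\kappa^{1/(2-2\rho)+o(1)}\ell$ |

For orientation, $\Omega(0.1)\approx3.1$ and $\Omega(1)\approx17.8$.

*Gain over inexact shift-and-invert.* Freeing the inner polynomial removes a factor of order $\ell$ from the number of products. It also reduces the storage per digit from a power of $\kappa$ to a power of $\log\kappa$. Only two inner products are needed per stored vector, and the basis serves all Stieltjes functions without further access to $A$.

*Remaining gap.* In the limit of large $\kappa$, a fixed inner polynomial that shortens the basis by an unbounded factor needs at least as many products as two-pass Lanczos. Matching the $O(\ell\log\kappa)$ storage of multi-shift CG costs an additional power of $\kappa$. The ranking in [13], which places multi-shift CG ahead of outer-inner methods, therefore persists for the best fixed inner polynomial.

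*Scope.* The lower bounds concern worst-case asymptotic rates and do not describe superlinear convergence on particular spectra. We have not estimated the speed of convergence in (1.1) or tested the construction in floating-point arithmetic.

## 6. Conclusions

For outer-inner Lanczos methods with a fixed inner polynomial, the exchange between storage and matrix-vector products is governed by the function $\Omega$. A large reduction of the basis asymptotically costs at least a factor of two. This factor suffices until the storage per digit approaches the order $\log^2\kappa$, and below that order the overhead is unbounded.

Two extensions remain open. One is to allow a different inner polynomial in each outer step. The other is the analogue of the extended Krylov method, with outer space $\mathcal K_m(B,b)+\mathcal K_m(B,Ab)$, for which $p$ need not be monotone.

## Appendix A. Construction of asymptotically optimal inner polynomials

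We first give a local criterion for continuing the inverse.

**Lemma A.1.** *Let $H>0$, and let a real polynomial $P$ map $[0,X]$ increasingly onto $J$. Suppose that for every $v\in(0,X)$ there are $r>0$ and $\theta\in(0,1)$ such that $|P'(v')-P'(v)|\le\theta P'(v)$ for all complex $v'$ with $|v'-v|\le r$, and*
$$(1-\theta)\,r\,P'(v)\ge\sinh H\,\sqrt{P(v)(1-P(v))}.\tag{A.1}$$
*Then the inverse of $P$ extends analytically from $J$ to $\mathcal E_H$.*

*Proof.* On $|v'-v|<r$ we have $\operatorname{Re}P'>0$, so $P$ is univalent there. By Rouché's theorem and (A.1), the image contains the open disk with center $y=P(v)$ and radius $\sinh H\sqrt{y(1-y)}$. The local inverses on these disks agree with the real inverse. Two overlapping disks meet in a convex set containing a subinterval of $J$, so the local inverses fit together.

It remains to see that the disks cover $\mathcal E_H$. In the coordinate $x=2y-1$ their radii are $\sinh H\sqrt{1-x^2}$. A point $x_1+ix_2$ with $x_1^2/\cosh^2H+x_2^2/\sinh^2H<1$ lies in the disk centered at $x_1/\cosh^2H$. ∎

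**Theorem A.2.** *Fix $\tau>0$, $s\in(0,1)$ and $\gamma>1$, and put $L=\log\nu^2$ and $H=2\pi^2\tau/L^2$. For all sufficiently large $\nu$ there is an increasing inner polynomial $p$ with*
$$\deg p\le\frac{2\gamma^{3/2}e^{\gamma^2\tau/s}}{\cos(\pi s/2)}\,\nu+1$$
*whose inverse extends analytically to $\mathcal E_H$. Moreover, $p(-v/\nu^2)\le-\sqrt\gamma\,v$ for $0\le v\le v_0$, where $v_0>0$ is independent of $\nu$.*

*Proof.* Set
$$c=\cos\frac{\pi s}2,\qquad\sigma=\frac{2\gamma}c,\qquad\beta=\frac{2\pi\gamma^2\tau}{sL},\qquad n=\Bigl\lceil\frac\sigma2\sqrt\gamma\,e^{\gamma^2\tau/s}\,\nu\Bigr\rceil.$$
All limits refer to $\nu\to\infty$.

*Step 1: Faber polynomials of a thin lens.* Let $K$ be the convex lens bounded by the two circular arcs from $0$ to $\gamma$ that make the angle $\beta$ with the real axis. Its exterior is mapped onto that of the unit disk by
$$\Phi(u)=\frac{1+\zeta^a}{1-\zeta^a},\qquad\zeta=\frac u{u-\gamma},\qquad a=\frac\pi{2(\pi-\beta)}.$$
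Let $F_k$ be the polynomial part of $\Phi^k$ at infinity. For convex sets, $|F_k-\Phi^k|\le1$ outside $K$, and hence $|F_k|\le2$ on $K$ [15, Theorem 2]. Put $R_k(v)=F_k(v/\nu^2)$ and $\Lambda=\nu^2K$.

Since $(a-\frac12)L\to\gamma^2\tau/s$, we have
$$n\log\Phi(v/\nu^2)\to\sigma\sqrt{-v}\qquad(v\notin[0,\infty)).\tag{A.2}$$
Also $\log|\Phi(v/\nu^2)|=O(1/\nu)$ for bounded $v\notin\Lambda$. Thus the polynomials $R_k$, $k\le n$, are uniformly bounded on compact sets. We claim that, for $0<x\le1$,
$$R_{\lfloor xn\rfloor}(v)\to2\cos(\sigma x\sqrt v)\quad\text{locally uniformly in }\mathbb C.\tag{A.3}$$
Indeed, every limit function $R$ satisfies $|R(v)-e^{\sigma x\sqrt{-v}}|\le1$ off $[0,\infty)$. By Liouville's theorem, $R(v)-2\cos(\sigma x\sqrt v)$ is a constant $C$, and $|C+e^{-\sigma x\sqrt{-v}}|\le1$. The last exponential takes all values in the punctured unit disk, so $C=0$.

*Step 2: the initial rise.* In (4.1), take $\hat X$ real, radial, smooth, compactly supported in the open disk of radius $\sigma$, and close in $L^2$ to the indicator function of this disk. Then (4.1) is nearly an equality. Since $\sigma^2c^2/4=\gamma^2$, scaling gives a real entire function $S$ with
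$$\int_0^\infty S(v)^2\,dv=c^2,\qquad S(0)^2>\gamma.$$
The function $x^2S(x^2)$ is an even Schwartz function of type at most $\sigma$ that vanishes at $0$. Hence
$$vS(v)=\int_0^1\xi(x)\bigl(2\cos(\sigma x\sqrt v)-2\bigr)\,dx$$
for a real continuous function $\xi$. Define
$$S_\nu(v)=\int_0^1\xi(x)\,\frac{R_{\lfloor xn\rfloor}(v)-R_{\lfloor xn\rfloor}(0)}v\,dx.$$
This is a real polynomial of degree less than $n$. By (A.3) and dominated convergence, $S_\nu\to S$ locally uniformly. With $C_S=4\int_0^1|\xi|$, we have $|S_\nu(v)|\le C_S/|v|$ on $\Lambda$ and $|S(v)|\le C_S/v$ for $v>0$.

*Step 3: the remaining rise.* For $0\le x\le1$ let
$$y(x)=\cos^2\Bigl(\frac{\pi s}2\Bigl(1-\frac x\gamma\Bigr)\Bigr),\qquad\text{so that}\qquad y'=\frac{\pi s}\gamma\sqrt{y(1-y)}.$$
Then $y(0)=c^2$ and $c_1:=1-y(1)>0$. In particular, $y(1-y)$ and $y'$ are bounded away from zero.

Let $\delta\in(0,\frac12)$ be small. From now on, the constants in $O(\delta)$ depend only on $\tau,s,\gamma$, and all estimates hold once $\nu$ is large enough, depending on $\delta$.

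Fix $U\ge2$ with $U\ge C_S^2/\delta^2$ and $e^{\sigma\sqrt U}\ge2+2/\delta$. Since $\Phi(-t/\nu^2)$ increases with $t$, (A.2) gives
$$R_n(-t)\ge\Phi(-U/\nu^2)^n-1\ge2/\delta\qquad(t\ge U).\tag{A.4}$$
Let $\eta$ be the measure on $[U,\nu^2]$ consisting of a mass $\delta$ at $U$ and the density $y'(L^{-1}\log t)/(Lt)$. Put
$$w(v)=\int\frac{t\,d\eta(t)}{(t+v)^2},\qquad W(v)=\int t\Bigl(\frac{1-R_n(v)/R_n(-t)}{t+v}\Bigr)^2d\eta(t).$$
Here $W$ arises from $w$ by the standard polynomial approximation of the Cauchy kernel, and it has degree at most $2n-2$. Finally, define
$$q=S_\nu^2+W+\frac{c_1}{\nu^2},\qquad Q(v)=\int_0^vq,\qquad P=\frac{Q}{Q(\nu^2)},\qquad p(u)=P(\nu^2u).$$
As $q>0$ on $\mathbb R$, $p$ is an increasing inner polynomial. Its degree is at most $2n-1$, which gives the stated bound.

*Step 4: estimates for $q$ and $Q$.* On $\Lambda$ we have $|\arg v|\le\beta$, and $|R_n(v)/R_n(-t)|\le\delta$ by (A.4). Hence $W(v)=(1+O(\delta))w(|v|)$ on $\Lambda$. If in addition $|v|\ge U$, then
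$$|S_\nu(v)|^2\le\frac{\delta^2U}{|v|^2}\le\frac{4\delta^2U}{(U+|v|)^2}\le4\delta\,w(|v|).$$
Therefore
$$q(v)=(1+O(\delta))\Bigl(w(|v|)+\frac{c_1}{\nu^2}\Bigr)\qquad(v\in\Lambda,\ |v|\ge U).\tag{A.5}$$

Now let $U\le v\le\nu^2$ and $x=L^{-1}\log v$. Step 2 and the choice of $U$ give $\int_0^vS_\nu^2=c^2+O(\delta)$. Since
$$\int_0^\infty\Bigl|\frac v{t+v}-\mathbf 1_{t<v}\Bigr|\frac{dt}t=2\log2,$$
we also have
$$\int_0^vw=\int\frac{v\,d\eta(t)}{t+v}=y(x)-c^2+O(\delta).$$
It follows that
$$Q(v)=y(x)+c_1v/\nu^2+O(\delta),\qquad Q(\nu^2)=1+O(\delta).\tag{A.6}$$

*Step 5: Lemma A.1 for $0<v\le U/\delta$.* On the compact set $\{|v|\le2U/\delta,\ \operatorname{Re}v\ge-1\}$, the density part of $\eta$ contributes $o(1)$ to $W$. By (A.3), $q$ converges uniformly there to
$$S(v)^2+\delta U\Bigl(\frac{1-\cos(\sigma\sqrt v)/\cosh(\sigma\sqrt U)}{U+v}\Bigr)^2.$$
This limit is strictly positive on $[0,U/\delta]$. Since $H\to0$, the hypothesis of Lemma A.1 holds in this range with $\theta=\frac12$ and a radius $r$ independent of $\nu$.

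The limit exceeds $\gamma$ at $v=0$. For small $\delta$, (A.6) therefore gives $P'\ge\sqrt\gamma$ on a fixed interval $[-v_0,0]$. This proves the last assertion of the theorem.

*Step 6: Lemma A.1 for $U/\delta\le v\le\nu^2$.* Take
$$r=v\Bigl(1-\frac v{\gamma\nu^2}\Bigr)\sin\beta.$$
The two circles bounding $\Lambda$ have radius $R=\gamma\nu^2/(2\sin\beta)$. If $v_c$ is the center of either, then $R^2-|v-v_c|^2=v(\gamma\nu^2-v)$, so $R-|v-v_c|\ge r$. Thus the disk $|v'-v|\le r$ lies in $\Lambda$. On it, $|v'|=(1+O(\beta))v\ge U$ and $w(|v'|)=(1+O(\beta))w(v)$. By (A.5), we may take $\theta=O(\delta)$.

If $v\ge\delta\nu^2$, the term $c_1/\nu^2$ in $q$ makes the left side of (A.1) at least $\frac12\delta(1-1/\gamma)c_1\sin\beta$. This has order $1/L$, whereas $H$ has order $1/L^2$. So (A.1) holds.

If $v\le\delta\nu^2$, then $[\delta v,v/\delta]\subset[U,\nu^2]$. Restricting the integral for $w$ to this interval gives
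$$w(v)\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\cdot\frac{y'(x)}{Lv}.$$
Consequently,
$$(1-\theta)\,r\,P'(v)\ge(1-O(\delta))\frac{\beta y'(x)}L=(1-O(\delta))\,\gamma H\sqrt{y(x)(1-y(x))}.$$
By (A.6), $P(v)=y(x)+O(\delta)$, so the right side of (A.1) equals $(1+O(\delta))H\sqrt{y(x)(1-y(x))}$. Since $\gamma>1$, (A.1) holds when $\delta$ is small enough. Lemma A.1 completes the proof. ∎
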